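\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage{natbib}

\newcommand{\weak}{\stackrel{w}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbc}{{\mathbb C}}
\newcommand{\bbm}{{\mathbb M}}
\newcommand{\bbh}{{\mathbb H}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\flip}{{\mathsf f}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\Var{{\rm Var}}
\def\E{{\rm E}}
\def\eesd{{\rm EESD}}
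\def\esd{{\rm ESD}}
\def\err{{\rm err}}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}

\title[Free independence at the optimal rate]{Free independence of Wishart matrices at the optimal rate, under four moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ be an $N\times N$ Wishart matrix formed from independent real or complex random variables $Z_{i,j}$ with mean zero, variance one, a common value of $\E Z_{i,j}^2$ and bounded fourth moments. The expected spectral distribution of a self-adjoint polynomial in $W$ and arbitrary Hermitian matrices independent of $W$ is shown to be within $C/N$ of its free counterpart in the Kolmogorov distance. The constant depends only on the degree, the number of variables and the moment bound. For i.i.d.\ entries and proportional dimensions, the rate is optimal and the fourth moment is necessary for it, while two moments suffice for the distance to vanish.
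\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The theory begun by \cite{voiculescu:1991} predicts that a Wishart matrix $W_N$ is asymptotically free of any matrix $Y_N$ independent of it. \cite{cch:2018} asked how little has to be assumed for this. Their main theorem says that if the entries are standard complex normal, and the spectral distribution of $Y_N$ converges weakly in probability to a compactly supported law, then the expected spectral distribution of a polynomial $p(W_N,Y_N)$ with real eigenvalues converges weakly to the free prediction. In this paper, for self-adjoint $p$, all assumptions on the spectrum of $Y_N$ are removed, normality is replaced by a moment condition, and weak convergence is replaced by a bound of the optimal order $1/N$ in the Kolmogorov distance.

The closest results on rates concern $W_N$ alone, a subject started by \cite{bai:1993}. The order $1/N$ was obtained for complex normal entries by \cite{gt:2005}. It was extended by \cite{gt:2014} to real entries which either have eight moments, or have four moments and are $O(N^{1/4})$. For a Wigner matrix, $4+\delta$ moments are enough; see \cite{gntt:2018}. Slower polynomial rates for general population covariances are in \cite{chouard:2022}, and local laws for dependent coordinates are in \cite{ma:misiakiewicz:2026}. For several matrices, \cite{bes:2017} proved the rate $N^{-1+\delta}$ in the bulk for sums of randomly rotated matrices, and \cite{ekn:2020} proved bulk local laws for polynomials in Wigner matrices under a stability condition. For all self-adjoint polynomials in GUE matrices, \cite{banna:mai:2020} obtained a rate whose exponent deteriorates with the degree.

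Theorem \ref{t.main} gives the bound $C/N$ for every self-adjoint polynomial, under four moments. The constant is independent of the other matrices, of the coefficients and of the aspect ratio, and no part of the spectrum is excluded. To the best of our knowledge, the result is new even for $p(W_N,Y_N)=W_N$. Theorem \ref{t2} shows that for i.i.d.\ entries the bound fails whenever the fourth moment is infinite. Theorem \ref{t3} gives a weaker bound which allows dependence within rows. It implies the weak convergence proved by \cite{cch:2018}, for self-adjoint $p$, with i.i.d.\ entries of finite variance and an arbitrary limiting law for $Y_N$.

The proof replaces free summands by random ones, one row at a time. This is Lindeberg's method, as in \cite{chatterjee:2006}. Models which are partly matricial and partly free were used by \cite{cgp:2022}, \cite{bbvh:2023} and \cite{wlz:2026}, and the stopping argument resembles the method of characteristics in \cite{vonsoosten:warzel:2019}. Uniformity in $Y_N$ comes from a normalization modelled on the operator scaling of \cite{gurvits:2004}. A direct estimate costs $1/n$ for the step at which $n$ free rows remain, and hence loses a logarithm. The main new ingredients, Lemmas \ref{l.gauge} and \ref{l.quad}, remove this loss.

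\section{The results}\label{sec:results}
For $M,N\ge1$, let $X=(Z_{i,j})$ be an $M\times N$ complex random matrix, let $z_1,\ldots,z_M\in\bbc^N$ be the columns of $X^*$, and put
\[
W:=\frac1MX^*X=\frac1M\sum_{k=1}^Mz_kz_k^*\,.
\]
Let ${\bf Y}=(Y_1,\ldots,Y_r)$ be a tuple of $N\times N$ random Hermitian matrices, \textbf{independent} of $X$. Nothing else is assumed about ${\bf Y}$.

We write $\esd$ for the empirical distribution of the eigenvalues and $\eesd$ for its expectation. The Mar\v{c}enko-Pastur law with mean $1$ and variance $\lambda$ is denoted by $\nu_\lambda$, and the Kolmogorov distance by
\[
d(\mu_1,\mu_2):=\sup_{t\in\bbr}\bigl|\mu_1((-\infty,t])-\mu_2((-\infty,t])\bigr|\,.
\]
Take a tracial $W^*$-probability space which contains the algebra $\bbm_N$ of $N\times N$ matrices, and a self-adjoint element $w$ with distribution $\cL(w)=\nu_{N/M}$, freely independent of $\bbm_N$. For a self-adjoint polynomial $p$ in $r+1$ non-commuting self-adjoint variables, define
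\[
\err(p,{\bf Y}):=d\Bigl(\eesd\bigl(p(W,{\bf Y})\bigr),\ \E\,\cL\bigl(p(w,{\bf Y})\bigr)\Bigr)\,.
\]
The following is the main result.

\begin{theorem}\label{t.main}
Assume that the $Z_{i,j}$ are independent, that $\E Z_{i,j}^2$ is the same for all $i,j$, and that
\[
\E Z_{i,j}=0,\quad\E|Z_{i,j}|^2=1,\quad\E|Z_{i,j}|^4\le\kappa\,.
\]
Then, for all $M,N\ge1$, all ${\bf Y}$ and every self-adjoint polynomial $p$,
\[
\err(p,{\bf Y})\le\frac CN\,,
\]
where $C$ depends only on $\kappa$, $r$ and the degree of $p$.
\end{theorem}

The condition on $\E Z_{i,j}^2$ is automatic if the entries are real, or identically distributed.

\begin{remark}\label{r.conv}
Under the same hypotheses, with $r=1$ and $C$ depending only on $\kappa$,
\begin{align*}
d\bigl(\eesd(Y+W),\,\E[\esd(Y)\boxplus\nu_{N/M}]\bigr)&\le C/N\,,\\
d\bigl(\eesd(YW),\,\E[\esd(Y)\boxtimes\nu_{N/M}]\bigr)&\le C/N\,.
\end{align*}
For the second bound, apply Fact \ref{f.inertia} on the support of $W$. For $t>0$, the number of eigenvalues of $W^{1/2}YW^{1/2}$ above $t$ is the number of positive eigenvalues of $WYW-tW$. For $t<0$, the number below $t$ is the number of negative ones. The same holds with $w$ for $W$, and the constant in Theorem \ref{t.main} does not depend on $t$. No claim is made about other non-self-adjoint polynomials whose eigenvalues happen to be real.
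\end{remark}

In asymptotic statements, $M$ depends on $N$, and
\begin{equation}\label{eq:lambda}
N/M\to\lambda\in(0,\infty)\,.
\end{equation}
The next result says that both the rate and the moment assumption are sharp.

\begin{theorem}\label{t2}
Assume \eqref{eq:lambda}, and let the $Z_{i,j}$ be i.i.d.\ copies of a fixed $Z$ with $\E Z=0$ and $\E|Z|^2=1$.
\begin{enumerate}[(a)]
\item If $\E|Z|^4<\infty$, $p(x,y)=yxy$ and $Y$ is the projection on the first coordinate, then $\liminf_{N\to\infty}N\,\err(p,Y)>0$.
\item If $\E|Z|^4=\infty$, then $N\,d\bigl(\eesd(W),\nu_{N/M}\bigr)\to\infty$.
\end{enumerate}
\end{theorem}

The last result needs neither moments nor independence within a row. Set
\[
\theta_k:=\sup_{B\in\bbm_N,\,\|B\|\le1}\E\min\Bigl(1,\frac{|z_k^*Bz_k-\Tr B|}N\Bigr),\qquad\theta:=\frac1N\sum_{k=1}^M\theta_k\,.
\]

\begin{theorem}\label{t3}
If $z_1,\ldots,z_M$ are independent, then for all ${\bf Y}$ and every self-adjoint $p$,
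\begin{equation}\label{t3.claim}
\err(p,{\bf Y})\le C\Bigl(\sqrt\theta+\frac{\log(1+M)}N\Bigr)\,,
\end{equation}
where $C$ depends only on $r$ and the degree of $p$. Suppose in addition that $r=1$, \eqref{eq:lambda} holds, $\theta\to0$, and $\esd(Y)\to\mu$ weakly in probability, for a non-random probability measure $\mu$ on $\bbr$. Then
\[
\eesd\bigl(p(W,Y)\bigr)\weak\cL\bigl(p(w_\lambda,y)\bigr)\,,
\]
where $w_\lambda$ and $y$ are freely independent with distributions $\nu_\lambda$ and $\mu$, the operator $y$ being possibly unbounded.
\end{theorem}

\begin{remark}
For entries as in the first sentence of Theorem \ref{t2}, $\theta\to0$. Indeed, the off-diagonal part of $z_k^*Bz_k$ has variance at most $2N$, and the centred diagonal part has $L^1$ norm at most $t^2\sqrt N+2N\E[|Z|^2\one(|Z|>t)]$ for every $t>0$. Concentration of quadratic forms is the condition used by \cite{bai:zhou:2008} for the Mar\v{c}enko-Pastur theorem. For i.i.d.\ real isotropic rows, \cite{yaskov:2016} showed that it is necessary for that theorem to hold for all compressions of $W$.
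\end{remark}

\section{Some facts}\label{sec:facts}
This section fixes notation and collects standard material. The operator norm is $\|\cdot\|$, the unnormalized Hilbert-Schmidt norm is $\|\cdot\|_2$, and $\partial_c$ is the derivative in the direction $c$. Fix $m$ and $N$, and let
\[
\bbh:=\{b\in\bbm_m:\Im b>0\},\qquad|c|_v:=\|v^{-1/2}cv^{-1/2}\|\quad(v>0)\,.
\]
Given a tracial $W^*$-probability space $(\A,\varphi)$, identify $b\in\bbm_m$ with $b\otimes1$, and put $\tau:=N\Tr\otimes\varphi$ and $\cE:={\rm id}\otimes\varphi$ on $\bbm_m\otimes\A$. For $\A=\bbm_N$, $\tau$ is the ordinary trace. For self-adjoint $B\in\bbm_m\otimes\A$ and $b\in\bbh$, define
\[
\N(B):=\tau\bigl(\one_{(-\infty,0]}(B)\bigr),\quad g_B(b):=\cE(B-b)^{-1},\quad u_B(b):=\tau\log(B-b)\,.
\]
All logarithms are principal.

The first fact consists of the usual consequences of the min-max principle, and the multiplicativity of the determinant of \cite{fuglede:kadison:1952}.

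\begin{fact}\label{f.inertia}
If $J\in\bbm_m\otimes\A$ has trivial kernel, then $\N(J^*BJ)=\N(B)$. If $B\le B'$, then $\N(B)\ge\N(B')$. Also, $|\N(B)-\N(B')|$ is at most $\tau$ of the support projection of $B-B'$, and this remains true for unbounded affiliated operators. For invertible $J\in\bbm_m$,
\[
\tau\log|J^*BJ|=\tau\log|B|+2N\log|\det J|\,.
\]
\end{fact}

Next is the self-adjoint linearization of \cite{anderson:2013}; see Section 3 of \cite{bms:2017}. It is built monomial by monomial, which gives the bound on the size.

\begin{fact}\label{f.lin}
For a self-adjoint polynomial $p$, there is a self-adjoint matrix $\hat p=\left(\begin{smallmatrix}0&v^*\\v&P\end{smallmatrix}\right)$ of polynomials of degree at most one, such that $P$ has a polynomial inverse and $p=-v^*P^{-1}v$. Its size is bounded in terms of the degree of $p$ and the number of variables.
\end{fact}

The following is elementary. The last claim comes from the others and a Neumann series.

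\begin{fact}\label{f.res}
Let $\omega\in\bbh$, $v=\Im\omega$ and $R=(B-\omega)^{-1}$. Then $g_B(\omega)\in\bbh$, and
\[
\Im R=R^*vR=RvR^*,\quad\|v^{1/2}Rv^{1/2}\|\le1,\quad\partial_cu_B=-N\Tr(g_Bc)\,.
\]
For any $P,x,P'\in\bbm_m\otimes\A$,
\begin{equation}\label{eq:cs}
\|\cE(PxP')\|\le\|\cE(PP^*)\|^{1/2}\,\|x\|\,\|\cE(P'^*P')\|^{1/2}\,.
\end{equation}
If $|\omega'-\omega|_v\le1/2$, then
\begin{equation}\label{eq:lip}
\|g_B(\omega')-g_B(\omega)\|\le2|\omega'-\omega|_v\,\|\Im g_B(\omega)\|\,.
\end{equation}
\end{fact}

For an invertible Hermitian $a\in\bbm_m$ and $\gamma\in\bbh\cup\{0\}$, put
\[
T(\gamma):=(a^{-1}+\gamma)^{-1},\qquad\ell(\gamma):=\Tr\log(1+a\gamma)\,.
\]
The matrix $a\gamma$ has no non-zero real eigenvalue, so $\ell$ is well defined. With $T=T(\gamma)$,
\[
|\Im\ell|\le\pi m,\quad\partial_c\ell=\Tr(Tc),\quad-\Im T=T^*(\Im\gamma)T=T(\Im\gamma)T^*\,.
\]
Let $\pi_s$ be a free Poisson element of rate $s\ge0$, that is, one whose free cumulants all equal $s$. Rates add under free addition, and $\frac MNw$ is distributed as $\pi_{M/N}$. The notation $B+a\pi_s$ always means $B+a\otimes\pi_s$, with $\pi_s$ free from the entries of $B$.

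The $\bbm_m$-valued $R$-transform of $a\otimes\pi_s$ is $b\mapsto sa(1-ba)^{-1}$. Its additivity, for which see \cite{voiculescu:1995} or Chapters 9 and 10 of \cite{mingo:speicher:2017}, gives the next identity for large $b$. Both sides are holomorphic on $\bbh$.

\begin{fact}\label{f.sub}
For $b\in\bbh$, the matrix $g=g_{B+a\pi_s}(b)$ satisfies $g=g_B\bigl(b-sT(g)\bigr)$.
\end{fact}

Write $B\in\bbm_m\otimes\bbm_N$ in blocks $B_{ij}\in\bbm_m$, $1\le i,j\le N$, and let $\Tr_NB:=\sum_iB_{ii}$. A vector $z=(z(i))\in\bbc^N$ is identified with $1\otimes z$, so that $z^*Bz\in\bbm_m$. For a number $\varsigma$ with $|\varsigma|\le1$, define
\begin{gather*}
\zeta(B):=z^*Bz-\Tr_NB\,,\\
D(B):=\sum_i\|B_{ii}\|_2^2,\qquad Q(B):=|\varsigma|^2\sum_{i,j}B_{ij}\otimes B_{ij}\,.
\end{gather*}
The matrix $Q(B)$ commutes with the flip $\flip$ of $\bbc^m\otimes\bbc^m$. The following is checked by expanding the powers.

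\begin{fact}\label{f.mom}
Let $z$ have independent centred coordinates, with $\E|z(i)|^2=1$, $\E z(i)^2=\varsigma$ and $\E|z(i)|^4\le\kappa$. With constants depending only on $\kappa$ and $m$,
\[
\E|x^*z|^4\le C\|x\|^4\quad(x\in\bbc^N),\qquad\Var(z^{\mathsf T}Bz)\le C\|B\|_2^2\quad(B\in\bbm_N)\,.
\]
For $B\in\bbm_m\otimes\bbm_N$, $\zeta(B)$ is centred. Its part coming from the diagonal blocks has second moment at most $CD(B)$, and the remaining part has fourth moment at most $C\|B\|_2^4$. In particular, $\E\|\zeta(B)\|^2\le C\|B\|_2^2$. Finally,
\[
\E\Tr\zeta(B)^2=\Tr B^2+\Tr\bigl(\flip Q(B)\bigr)+O\bigl(D(B)\bigr)\,.
\]
\end{fact}

We shall use Cauchy's estimates, and the following interior estimates.

\begin{fact}\label{f.harm}
Let $f$ be holomorphic on the unit ball of $(\bbm_m,\|\cdot\|)$, and let $0<t<1$. On the ball of radius $t$, both $|\Im f|$ and the gradient of $f$ are at most $C(m,t)$ times the average of $|\Im f|$ over the unit ball. If $f$ takes values in a Hilbert space, then $f$ and its gradient are bounded in the same way by the average of $\|f\|$.
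\end{fact}

The last fact follows from Theorem VIII.1.5 of \cite{bhatia:1997}.

\begin{fact}\label{f.eig}
The eigenvalues of two $k\times k$ matrices $B,B'$ can be paired so that paired ones differ by at most $4(\|B\|+\|B'\|)^{1-1/k}\|B-B'\|^{1/k}$.
\end{fact}

\section{Proofs}\label{sec:proofs}

\subsection{Two lemmas on the free model}
Given self-adjoint $B_0,B_1$ and $0\le t\le1$, let $B_t$ be their direct sum, the two traces being weighted by $1-t$ and $t$. Thus $g_{B_t}$ and $u_{B_t}$ are affine in $t$.

\begin{lemma}\label{l.interp}
Let $g=g_{B_t+a\pi_s}(b)$, $u=u_{B_t+a\pi_s}(b)$ and $\omega=b-sT(g)$. These are smooth in $(b,s,t)\in\bbh\times[0,\infty)\times[0,1]$, and
\begin{gather}
\label{eq:log}u=u_{B_t}(\omega)+Ns\bigl[\ell(g)-\Tr(T(g)g)\bigr]\,,\\
\label{eq:env}\frac{\partial u}{\partial s}=N\ell(g),\qquad\frac{\partial u}{\partial t}=(u_{B_1}-u_{B_0})(\omega)\,.
\end{gather}
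\end{lemma}

\begin{proof}
We first show that the equation in Fact \ref{f.sub} has a unique and non-degenerate solution in $\bbh$; compare \cite{hrs:2007}. Let $g,g'$ be solutions. Put $h=\Im g$, $T=T(g)$, $R=(B_t-\omega)^{-1}$, and likewise for $g'$. By the resolvent identity, $g-g'$ is fixed by the linear map $x\mapsto s\cE(RTxT'R')$. Now
\[
s\cE(RThT^*R^*)=h-\cE(R(\Im b)R^*)<h\,,
\]
and similarly $s\cE(R'^*T'^*h'T'R')<h'$. By \eqref{eq:cs}, the map is a strict contraction for the norm $\|h^{-1/2}xh'^{-1/2}\|$. Hence $g=g'$. The map is then the derivative in $g$ of the right hand side of the equation, so the implicit function theorem gives smoothness.

Regard the right hand side of \eqref{eq:log} as a function of independent variables $(g,b,s,t)$. Its derivative in $g$ is $Ns\Tr[(g_{B_t}(\omega)-g)\,\partial T(g)]$, which vanishes at the solution. Therefore both sides of \eqref{eq:log} have the same derivative in $b$. At $b=ix$, both are $Nm\log(-ix)+o(1)$ as $x\to\infty$. This proves \eqref{eq:log}, and partial differentiation gives \eqref{eq:env}.
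\end{proof}

Part (a) of the next lemma is a smoothing inequality of the type found by \cite{pleijel:1963}. Part (b) is the reason why the size of ${\bf Y}$ plays no role.

\begin{lemma}\label{l.scale}
Let $B$ be self-adjoint, $0<\eps\le1$ and $L=N\eps$.
\begin{enumerate}[(a)]
\item It holds that
\[
\Bigl|\N(B)+\frac1\pi\Im u_B(i\eps)+\frac L\pi\Re\Tr g_B(i\eps)\Bigr|\le L\,\Im\Tr g_B(i\eps)\,.
\]
\item If $\tau\log|B|>-\infty$, then $\|\Im g_{J^*BJ}(i\eps)-1\|\le1/8$ for some invertible $J\in\bbm_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x\in\bbr$ as $\eps\cot\vartheta$ with $0<\vartheta<\pi$. Then $\Im\log(x-i\eps)=-\vartheta$ and $\eps/(x-i\eps)=e^{i\vartheta}\sin\vartheta$. Since $\vartheta-\sin\vartheta\cos\vartheta=\int_0^\vartheta2\sin^2$, and the integral up to $\pi$ is $\pi$,
\[
\bigl|\one(x\le0)-\pi^{-1}(\vartheta-\sin\vartheta\cos\vartheta)\bigr|\le\sin^2\vartheta\,.
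\]
This gives (a). For (b), put $B_J=J^*BJ$, $\Gamma(J)=\eps-\cE(1+B_J^2)^{-1}$ and
\[
f(J)=\tfrac12\tau\log(1+B_J^2)-2N(1-\eps)\log|\det J|\,.
\]
As $\frac12\log(1+x^2)\ge(1-\eps)\log|x|$, Fact \ref{f.inertia} shows that $f\ge(1-\eps)\tau\log|B|$. Since $\Gamma$ is bounded, the equation $\dot J=-J\Gamma(J)$, $J(0)=1$, has an invertible solution for all times. Along it, $\dot f=-2N\Tr\Gamma(J)^2$. Hence $\|\Gamma(J)\|\le\eps/8$ at some time, and then $\sqrt\eps J$ has the required property.
\end{proof}

\subsection{Replacing one row}
From now on, constants depend only on $m$, and also on $\kappa$ where Fact \ref{f.mom} is used. In particular, they do not depend on the parameter $L\le N$, which is assumed to exceed a large constant. Put $\eps=L/N$ and
\[
\B(t):=\{b\in\bbm_m:\|b-i\eps\|<t\eps\}\,.
\]
Fix an invertible Hermitian $a$, and $\gamma_0\in\bbh$ with $\Im\gamma_0=1$. Then $T_0:=T(\gamma_0)$ is normal and $\|T_0\|\le1$. Let $S$ be a square root of $T_0$, defined by functional calculus, and let $\lambda_1,\ldots,\lambda_m$ be the eigenvalues of $T_0^*T_0/L$. For $n\ge1$, set
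\begin{gather*}
\eta_n:=\eps+\frac nNT_0^*T_0,\qquad\rho_n:=\max_\alpha\frac{\lambda_\alpha}{1+n\lambda_\alpha}\,,\\
\sigma_n:=\max_\alpha\frac{\lambda_\alpha}{(1+n\lambda_\alpha)^2},\qquad\beta_n:=\sqrt{\rho_n\sigma_n}\,.
\end{gather*}
The sum of the $\beta_n$ will turn out to be bounded, whereas that of the $\rho_n$ is not. In this subsection $n$ is fixed and is dropped from these symbols. We shall use without comment that
\[
\rho^2\le\sigma\le\beta\le\rho\le\min(1/n,1/L),\qquad\rho^{3/2}\le\beta\,.
\]
Note also that $\|T_0\eta^{-1/2}\|^2=N\rho$ and $\|S\eta^{-1/2}\|^2=N\sqrt{\sigma/L}$.

If $x=\gamma-\gamma_0$ has norm at most $1/2$, then
\begin{equation}\label{eq:T}
T(\gamma)=(1+T_0x)^{-1}T_0=T_0(1+xT_0)^{-1}=S(1+SxS)^{-1}S\,,
\end{equation}
and the three inverses have norm at most $2$. Put $\omega_j(b,\gamma):=b-\frac jNT(\gamma)$. It follows that for such $\gamma,\gamma'$, for $b,b'\in\B(1/2)$ and for $j\in\{n-1,n\}$,
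\begin{equation}\label{eq:omega}
\begin{gathered}
\eta/C\le\Im\omega_j(b,\gamma)\le C\eta,\qquad|T(\gamma)/N|_\eta\le2/L\,,\\
|\omega_j(b,\gamma)-\omega_j(b',\gamma')|_\eta\le\|b-b'\|/\eps+4\|\gamma-\gamma'\|\,.
\end{gathered}
\end{equation}
For Hermitian $H\in\bbm_m\otimes\bbm_N$, define
\[
K(H,\omega,\gamma):=N^{-1}S^{-1}T(\gamma)(H-\omega)^{-1}S\,.
\]
By Cauchy-Schwarz, every matrix $B$ satisfies
\begin{equation}\label{eq:SBS}
\|SBS\|_2^2\le\|T_0B\|_2\|BT_0\|_2\,.
\end{equation}
Suppose that $\|\gamma-\gamma_0\|\le1/2$, $\Im\omega\ge\eta/C$ and $\Im g_H(\omega)\le C$. Then \eqref{eq:T}, \eqref{eq:SBS} and Fact \ref{f.res} give
\begin{equation}\label{eq:K}
\|K(H,\omega,\gamma)\|^2\le C\sigma/L,\qquad\|K(H,\omega,\gamma)\|_2^2\le C\rho\,.
\end{equation}
The first bound does not need the condition on $g_H$.

Now fix $H$, and write
\[
g(b):=g_{H+a\pi_{n/N}}(b),\qquad K(b):=K\bigl(H,\omega_n(b,g(b)),g(b)\bigr)\,.
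\]
Their values at $i\eps$ are denoted by $g$ and $K$. The pair $(H,n)$ is called \emph{good} if $\|g-\gamma_0\|\le1/4$. \textbf{This is assumed for the rest of the subsection.} By \eqref{eq:lip}, $\|g(b)-\gamma_0\|\le1/2$ on $\B(1/10)$. By Fact \ref{f.sub}, $K(b)$ obeys \eqref{eq:K} there.

Cauchy's estimate bounds the derivative of $K(b)$ by $\sqrt\rho$. The next lemma improves this to $\sqrt\sigma$, up to a commutator.

\begin{lemma}\label{l.gauge}
For $b\in\B(1/10)$ and $\|c\|\le\eps$, one can write
\[
\partial_cK(b)=[x,K(b)]+F,\qquad x\in\bbm_m,\quad\|x\|\le C,\quad\|F\|_2\le C\sqrt\sigma\,.
\]
Consequently, $D(K(b))\le C(D(K)+\sigma)$.
\end{lemma}

\begin{proof}
Let $s=n/N$, $T=T(g(b))$, $\omega=b-sT$, $y=\Im\omega$, $R=(H-\omega)^{-1}$, and let $\nn B=N^{-1/2}\|B\|_2$ on $\bbm_m\otimes\bbm_N$. We shall find $\Upsilon\in\bbm_m$ and $\Lambda$ such that
\begin{equation}\label{eq:gauge}
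\begin{gathered}
\partial_c(TR)=[T\Upsilon,TR]+T\Lambda\,,\\
\|T\Upsilon\|+\|\Upsilon T\|\le C,\qquad\nn{y^{1/2}\Lambda y^{1/2}}\le C\sqrt\eps\,.
\end{gathered}
\end{equation}
This suffices. Indeed, $x=S^{-1}T\Upsilon S$ is then bounded by \eqref{eq:T} and \eqref{eq:SBS}, and $F=N^{-1}S^{-1}T\Lambda S$ satisfies
\[
\|F\|_2\le CN^{-1/2}\|S\eta^{-1/2}\|^2\sqrt\eps=C\sqrt\sigma\,.
\]
Taking diagonal blocks commutes with $[x,\cdot]$. The last claim of the lemma thus follows from Gronwall's inequality on the segment from $i\eps$ to $b$.

Let $h=\Im g(b)$, so that $1/2\le h\le3/2$. Multiply $H,a,b,c$ on both sides by the fixed matrix $h^{1/2}$. Then $T$ and $\omega$ change in the same way, while $g(b)$ and $R$ are multiplied on both sides by $h^{-1/2}$. If $\Upsilon$ and $\Lambda$ are transformed like $R$, only the constants in \eqref{eq:gauge} are affected. So we may assume that
\[
\Im g(b)=1,\qquad\eps/C\le v:=\Im b\le C\eps,\qquad\|c\|\le C\eps\,.
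\]
Now $T$ is normal, $\|T\|\le1$, $y=v+sT^*T$, and $\cE(R^*yR)=\cE(RyR^*)=1$. The matrix $\bar y:=\eps+sT^*T$ commutes with $T$, and $y/C\le\bar y\le Cy$.

Let a dot denote $\partial_c$ at $b$. Fact \ref{f.sub} gives $\dot\omega=c+sT\dot gT$ and $\dot g=\cE(R\dot\omega R)$. Define
\begin{gather*}
P_1=cv^{-1/2},\quad O_1=v^{1/2},\quad P_2=\sqrt s\,T\dot g,\quad O_2=\sqrt s\,T\,,\\
F_j=RP_j-\dot gR^*O_j^*\quad(j=1,2)\,.
\end{gather*}
Then $\sum_jP_jO_j=\dot\omega$ and $\sum_jO_j^*O_j=y$. Expanding the squares,
\begin{align*}
\sum_j\nn{y^{1/2}F_j}^2&=\sum_j\|P_j\|_2^2+\|y^{1/2}\dot g\|_2^2-2\Re\Tr\bigl(\dot g^*y\,\cE(R\dot\omega R)\bigr)\\
&=\|P_1\|_2^2-\|v^{1/2}\dot g\|_2^2\,.
\end{align*}
Since $\|P_1\|_2^2\le C\eps$, we get $\nn{y^{1/2}F_j}\le C\sqrt\eps$ and $\|\dot g\|\le C$. Recall that $\nn{y^{1/2}RP}=\|P\|_2$ for $P\in\bbm_m$. The bound on $F_1$, and then that on $F_2$, therefore give
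\[
\nn{y^{1/2}\dot gR^*}\le C,\qquad\|P_2\bar y^{-1/2}\|_2\le\eps^{-1/2}\nn{y^{1/2}F_2}+\nn{y^{1/2}\dot gR^*}\le C\,.
\]
Hence
\begin{equation}\label{eq:gdot}
\|\bar y^{1/2}\dot g\bar y^{-1/2}\|_2^2=\eps\|\dot g\bar y^{-1/2}\|_2^2+\|P_2\bar y^{-1/2}\|_2^2\le C\,.
\end{equation}

Take $\Upsilon=s\dot gT\bar y^{-1}/(2i)$. Then $\|\Upsilon T\|\le\|\dot g\|$, and $\|T\Upsilon\|\le C$ by \eqref{eq:gdot}. The identity in \eqref{eq:gauge} holds with
\[
\Lambda=R\dot\omega R-\dot gTR-\Upsilon TR+RT\Upsilon\,.
\]
Put $\Pi=\eps\bar y^{-1}$. Using $T=T^*(1-2iT)$ and $R^*yR=(R-R^*)/(2i)$, one finds
\begin{gather*}
R\dot\omega R=\sum_jF_jO_jR+\dot g\,\frac{R-R^*}{2i},\qquad2i\Upsilon T=\dot g(1-\Pi)(1-2iT)\,,\\
2iRT\Upsilon=F_2O_2\bar y^{-1}+\dot gR^*(1-\Pi)\,.
\end{gather*}
Therefore,
\[
\Lambda=\sum_jF_jO_jR+\frac1{2i}\Bigl[\dot g\Pi(1-2iT)R-\dot gR^*\Pi+F_2O_2\bar y^{-1}\Bigr]\,.
\]
The quantities $\|O_jR\bar y^{1/2}\|$, $\nn{R\bar y^{1/2}}$ and $\|O_2\bar y^{-1/2}\|$ are bounded, and $\|\Pi\bar y^{1/2}\|\le\sqrt\eps$. With the bounds already obtained, each term contributes at most $C\sqrt\eps$ to $\nn{\bar y^{1/2}\Lambda\bar y^{1/2}}$. This proves \eqref{eq:gauge}.
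\end{proof}

For $z\in\bbc^N$, let $H^+:=H+N^{-1}a\otimes zz^*$. We compare the pairs $(H,n)$ and $(H^+,n-1)$. Apply Lemma \ref{l.interp} with
\[
B_0=H+a\pi_{1/N},\qquad B_1=H^+,\qquad s=(n-1)/N\,,
\]
and denote its functions by $g^t(b)$, $u^t(b)$ and $\omega^t(b)$. In particular, $g^0(b)=g(b)$. Put
\begin{gather*}
\xi:=u_{B_1}-u_{B_0},\qquad\psi:=\xi\circ\omega^0,\qquad\Delta:=g^1(i\eps)-g\,,\\
\Theta^t:=u^t-u^0=\int_0^t\xi\circ\omega^{t'}\,dt',\qquad\Omega(x):=\{\omega:|\omega-\omega^0(i\eps)|_\eta<x\}\,.
\end{gather*}
For $B\in\bbm_m\otimes\bbm_N$ of small norm, write $\tilde B:=B(1-B)^{-1}$ and
\begin{gather*}
\hat\zeta(B):=z^*\tilde Bz-\Tr_NB=\zeta(\tilde B)+\Tr_N(B\tilde B)\,,\\
\Xi(B):=\Tr\log\bigl(1+\hat\zeta(B)\bigr)+\Tr\log(1-B)+\Tr B\,,
\end{gather*}
the latter being used only when $\|\hat\zeta(B)\|<1/2$. If $B$ obeys \eqref{eq:K}, then $\hat\zeta(B)=\zeta(\tilde B)+O(\rho)$. The function $\Xi$ is unchanged when $B$ is conjugated by an element of $\bbm_m$, so its derivative annihilates the commutator in Lemma \ref{l.gauge}.

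\begin{lemma}\label{l.det}
There are constants $\delta_0,\delta\in(0,1/40)$ such that the following hold for every $z$.
\begin{enumerate}[(a)]
\item $|\Im\xi|\le2\pi m$ on $\bbh$, $\|\Delta\|\le C/L$, $\Omega(2\delta_0)\subset\bbh$, and $\omega^t(\B(4\delta))\subset\Omega(\delta_0)$ for all $t$.
\item For $\omega\in\Omega(2\delta_0)$, there is a matrix $K_\omega$ which obeys \eqref{eq:K}, does not depend on $z$, and satisfies $\xi(\omega)=\Xi(K_\omega)$ whenever $\|\hat\zeta(K_\omega)\|<1/2$. For $b\in\B(4\delta)$, $K_{\omega^0(b)}=K(b)$. Moreover,
\begin{equation}\label{eq:xi}
|\Im\xi(\omega)|\le C\min\bigl(1,\|\zeta(\tilde K_\omega)\|+\rho\bigr)\,.
\end{equation}
\item Let $\chi$ be the average of $|\Im\xi|$ over $\Omega(2\delta_0)$, and let $V$ be the supremum of $|\partial_c\psi(b)|$ over $b\in\B(3\delta)$ and $\|c\|\le\eps$. Then, on $\B(\delta)$,
\[
|\Im\Theta^1|\le C\chi,\qquad|\Theta^1-\psi|\le C\chi V\,.
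\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=z^*(H-\omega)^{-1}z/N$. Sylvester's determinant identity and continuity in $z$ give $u_{B_1}-u_H=\ell(q)$. By \eqref{eq:env}, $u_{B_0}-u_H$ is an average of values of $\ell$. Thus $|\Im\xi|$, and hence $|\Im\Theta^t|$, are at most $2\pi m$ on $\bbh$. Since
\begin{equation}\label{eq:grad}
\partial_c\Theta^t=-N\Tr\bigl((g^t-g^0)c\bigr)\,,
\end{equation}
Fact \ref{f.harm} gives $\|g^t-g^0\|\le C/L$ on $\B(1/2)$.

We have $g_{B_0}(\omega^0(i\eps))=g$. By \eqref{eq:lip} and \eqref{eq:omega}, $\delta_0$ can be chosen so that $\Im\omega\ge\eta/C$ and $\|g_{B_0}(\omega)-g\|\le1/4$ on $\Omega(2\delta_0)$. On $\B(4\delta)$, $\|g^t(b)-g\|\le C(\delta+1/L)$. So (a) follows from \eqref{eq:omega}, for small $\delta$ and large $L$.

For (b), put $\gamma=g_{B_0}(\omega)$, $\omega^-=\omega-T(\gamma)/N$ and $K_\omega=K(H,\omega^-,\gamma)$. For $\omega=\omega^0(b)$ this is $K(b)$. Fact \ref{f.sub} gives $g_H(\omega^-)=\gamma$, and $\Im\omega^-\ge\Im\omega$, so \eqref{eq:K} holds. By \eqref{eq:log},
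\[
\xi(\omega)=\bigl[\ell(q)-\ell(\gamma)\bigr]+\bigl[u_H(\omega)-u_H(\omega^-)\bigr]+\Tr(T(\gamma)\gamma)\,.
\]
The resolvent identity gives $K(H,\omega,\gamma)=\tilde K_\omega$, whence
\[
S^{-1}T(\gamma)(q-\gamma)S=\hat\zeta(K_\omega)\,.
\]
Integrating the derivatives of $\ell$ and $u_H$ along the segments $[\gamma,q]$ and $[\omega^-,\omega]$ identifies the three terms with those of $\Xi(K_\omega)$. This and (a) imply \eqref{eq:xi}.

By Fact \ref{f.harm}, on $\Omega(\delta_0)$ we have $|\Im\xi|\le C\chi$, and $\xi$ is $C\chi$-Lipschitz for $|\cdot|_\eta$. The first claim in (c) follows. For the second, we use a weighted norm familiar from the Cauchy-Kovalevskaya theorem, as in \cite{walter:1985}. For $x>0$, put
\[
\phi(t,x)=\sup_{\B(x)}|\Theta^t-t\psi|,\qquad e(t,x)=3\delta-x-\delta t\,,
\]
and let $\Phi<\infty$ be the supremum of $e\phi$ over the region $e>0$. In this region, apply Cauchy's estimate between $\B(x)$ and $\B(x+e(t,x)/2)$. With \eqref{eq:grad}, it gives
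\[
L\|g^t-g^0\|\le C\bigl(V+\Phi\,e(t,x)^{-2}\bigr)\quad\text{on }\B(x)\,.
\]
By \eqref{eq:omega}, $|\xi\circ\omega^t-\psi|\le C\chi\|g^t-g^0\|$. Integrating in $t$,
\[
\phi(t,x)\le\frac{C\chi}L\Bigl(V+\frac\Phi{e(t,x)}\Bigr)\,.
\]
Thus $\Phi\le C\chi(V+\Phi)/L$. As $\chi\le2\pi m$ and $L$ is large, $\Phi\le C\chi V$. Take $t=1$ and $x=\delta$.
\end{proof}

In the next two lemmas, $z$ is random and satisfies the hypotheses of Fact \ref{f.mom}. We abbreviate $D=D(K)$ and $Q=Q(K)$.

\begin{lemma}\label{l.step}
It holds that
\begin{align}
\label{eq:step.g}L\|\E\Delta\|+L^2\E\|\Delta\|^2&\le C(\beta+D)\,,\\
\label{eq:step.u}|\E\Im\Theta^1(i\eps)|&\le|\Im\Tr(\flip Q)|+C(\beta+D)\,.
\end{align}
Furthermore, for any random variable $\chi'$ with $0\le\chi'\le C$ and $\E\chi'^2\le C\rho$,
\begin{equation}\label{eq:step.mix}
L\,\E\bigl[\chi'\|\Delta\|\bigr]\le C(\beta+D)\,.
\end{equation}
\end{lemma}

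\begin{proof}
Fix $b\in\B(4\delta)$ and $\|c\|\le\eps$. Write $\hat\zeta=\hat\zeta(K(b))$, and let $G_b$ be the event $\|\hat\zeta\|<1/2$. Since $\|\tilde K(b)-K(b)\|_2\le C\rho$, Fact \ref{f.mom} and Lemma \ref{l.gauge} give
\[
\E\|\hat\zeta\|^2\le C\rho,\qquad P(G_b^c)\le C\bigl(\rho^2+D(K(b))\bigr)\le C(\sigma+D)\,.
\]
By Lemma \ref{l.det}(a) and Fact \ref{f.harm}, $|\partial_c\psi(b)|\le C$ always. On $G_b$, $\partial_c\psi(b)$ is the derivative of $\Xi$ at $K(b)$ in the direction $F$ of Lemma \ref{l.gauge}. Put $F'=(1-K(b))^{-1}F(1-K(b))^{-1}$. Both $F'-F$ and $\tilde K(b)F$ have trace norm $O(\beta)$. Hence, on $G_b$,
\[
\partial_c\psi(b)=\Tr\bigl[(1+\hat\zeta)^{-1}\zeta(F')\bigr]+O(\beta)\,.
\]
Here $\E\zeta(F')=0$, $\E\|\zeta(F')\|^2\le C\sigma$, and $\|\one_{G_b}(1+\hat\zeta)^{-1}-1\|\le2\|\hat\zeta\|$. Therefore,
\begin{equation}\label{eq:dpsi}
\E\bigl[|\partial_c\psi(b)|^2\one_{G_b}\bigr]\le C\sigma,\qquad|\E\partial_c\psi(b)|\le C(\beta+D)\,.
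\end{equation}
Apply Fact \ref{f.harm} to $\partial_c\psi$ on $\B(4\delta)$, with $c/\eps$ running over the matrix units, and split the averages according to $G_b$. This gives
\[
V\le V_1+V_2,\quad\E V_1^2\le C\sigma,\quad0\le V_2\le C,\quad\E V_2\le C(\sigma+D)\,.
\]
It follows that $\E V^2\le C(\sigma+D)$ and $\E[\chi'V]\le C(\beta+D)$. By \eqref{eq:xi}, $\chi'=\chi$ is allowed. Lemma \ref{l.det}(c) and \eqref{eq:grad} show that
\[
-N\Tr(\Delta c)=\partial_c\psi(i\eps)+O(\chi V)\,,
\]
and in particular $L\|\Delta\|\le CV$. With \eqref{eq:dpsi}, this proves \eqref{eq:step.g} and \eqref{eq:step.mix}.

For \eqref{eq:step.u}, let $\zeta=\zeta(\tilde K)$. Expand the logarithms in $\Xi(K)$ on $G_{i\eps}$, and use $|\Im\xi|\le C$ outside it, where $\|\zeta\|\ge1/4$. In both cases,
\begin{align*}
\Im\psi(i\eps)={}&\Im\Bigl[\Tr\zeta-\tfrac12\bigl(\Tr\zeta^2-\Tr\tilde K^2\bigr)\Bigr]\\
&+O\Bigl(\min(\|\zeta\|^2,\|\zeta\|^3)+\rho\|\zeta\|+\rho^{3/2}\Bigr)\,.
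\end{align*}
To bound the minimum, use the second moment of the diagonal part of $\zeta$ and the third moment of the rest. The error then has expectation $O(\rho^{3/2}+D)$. By Fact \ref{f.mom}, the square bracket has expectation $-\frac12\Tr(\flip Q)+O(\rho^{3/2}+D)$. Since $\E|\Theta^1(i\eps)-\psi(i\eps)|\le C(\beta+D)$, the proof is complete.
\end{proof}

The terms $D$ and $Q$ account for the fourth moments and for $\E Z_{i,j}^2$, respectively. Either can be of order $\rho$. To sum them over the steps, we follow their evolution. Let $K^+$ be the matrix $K$ of the pair $(H^+,n-1)$.

\begin{lemma}\label{l.quad}
It holds that
\begin{align}
\label{eq:D}\E D(K^+)&\le D+C\rho(\beta+D/L)\,,\\
\label{eq:Q}Q(K^+)&=Q+Q^2+\mathfrak m+\mathfrak r\,,
\end{align}
where $\E\mathfrak m=0$, $\E\|\mathfrak m\|^2\le C\rho^2(\beta+D)$ and $\E\|\mathfrak r\|\le C\rho(\beta+D/L)$.
\end{lemma}

\begin{proof}
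Call a term \emph{negligible} if it is of the form $\mathfrak m+\mathfrak r$ with these bounds. Let $\Q$ be either of the maps $D(\cdot)$, $Q(\cdot)$. It comes from a symmetric real-bilinear map with $\|\Q(B,B')\|\le\|B\|_2\|B'\|_2$.

\emph{Step 1: the change in $g$ is negligible.} Let $\gamma$ range over a ball of small constant radius about $g$. With $\omega=\omega_{n-1}(i\eps,\gamma)$, put
\[
K_0(\gamma)=K(H,\omega,\gamma),\quad K_1(\gamma)=K(H^+,\omega,\gamma),\quad U(\gamma)=K_0(\gamma)-K_1(\gamma)\,.
\]
Then $K_0(g)=\tilde K$ and $K_1(g+\Delta)=K^+$. Recall that $g_H(\omega_n(i\eps,g))=g$. By \eqref{eq:lip} and \eqref{eq:omega}, we may assume that $\|g_H(\omega)-\gamma\|\le1/8$ on the ball. So $K_0$ obeys \eqref{eq:K}. The matrix $U(\gamma)$ has rank at most $m$, and hence $\|U(\gamma)\|_2\le C\sqrt\sigma$ by the first bound in \eqref{eq:K}. Thus $K_1$ obeys \eqref{eq:K} too. Woodbury's identity reads
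\begin{equation}\label{eq:U}
U(\gamma)=K_0z\,\Bigl(1+\zeta(K_0)+S^{-1}T(\gamma)(g_H(\omega)-\gamma)S\Bigr)^{-1}z^*K_0\,.
\end{equation}
The inverse has norm at most $2$ unless $\|\zeta(K_0)\|>1/4$, which has probability $O(\rho)$. By Fact \ref{f.mom},
\[
\E\|U(\gamma)\|_2^2\le C(\rho^2+\sigma\rho)\le C\rho^2\,.
\]
Hence the average $\chi'$ of $\rho^{-1/2}\|U(\gamma)\|_2$ over the ball is allowed in \eqref{eq:step.mix}. Taylor's formula and Fact \ref{f.harm} give
\[
\Q(K^+)-\Q(K_1(g))=\partial_\Delta(\Q\circ K_0)(g)+O\bigl(\rho\chi'\|\Delta\|+\rho\|\Delta\|^2\bigr)\,.
\]
The first term is a deterministic real-linear function of $\Delta$, of norm $O(\rho)$. By Lemma \ref{l.step}, the right hand side is negligible.

\emph{Step 2: the linear term is negligible.} At $\gamma=g$, \eqref{eq:U} becomes
\[
U:=U(g)=\tilde Kz\,x\,z^*\tilde K,\qquad x:=(1+\hat\zeta(K))^{-1}\,.
\]
Let $G=G_{i\eps}$, so that $P(G^c)\le C\rho$ and $\E\|\one_Gx-1\|^2\le C\rho$. Since $K=\tilde K-\tilde K^2+\tilde K^2K$,
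\[
\Q(K_1(g))-\Q(K)=-2\Q(\tilde K,U-\tilde K^2)+\Q(U)+O(\rho\sigma)\,.
\]
As $\|U\|_2\le C\sqrt\sigma$, replacing $U$ by $\one_GU$ here costs $O(\beta\rho)$ in $L^1$.

Each real coordinate of $\Q(\tilde K,\cdot)$ has the form $\Re\Tr(B\,\cdot)$, with $\|B\|_2\le C\sqrt\rho$. The trace norm of $\tilde KB\tilde K$ is $O(\rho\sqrt\sigma)$. So $J:=z^*\tilde KB\tilde Kz$ satisfies $\E\|J\|^2\le C\rho^2\sigma$, and
\[
\Tr\bigl(B(\one_GU-\tilde K^2)\bigr)=\Tr(J-\E J)+\Tr\bigl((\one_Gx-1)J\bigr)\,.
\]
The first term is centred, with variance $O(\rho^2\sigma)$. The second is $O(\rho\beta)$ in $L^1$. We have shown that $\Q(K^+)-\Q(K)-\one_G\Q(U)$ is negligible.

\emph{Step 3: the quadratic term.} The blocks of $U$ are $U_{ij}=(\tilde Kz)_i\,x\,(z^*\tilde K)_j$. By the fourth moment bound for linear forms,
\[
\E[\one_GD(U)]\le C\sum_i\Tr(\tilde K\tilde K^*)_{ii}\,\Tr(\tilde K^*\tilde K)_{ii}\le C\sigma\rho\,.
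\]
This proves \eqref{eq:D}. Next,
\[
Q(U)=|\varsigma|^2A_1(x\otimes x)A_2,\quad A_1=\sum_i(\tilde Kz)_i^{\otimes2},\quad A_2=\sum_j(z^*\tilde K)_j^{\otimes2}\,.
\]
The means of $A_1$ and $A_2$ are $\varsigma$ and $\bar\varsigma$ times $\sum_{i,j}\tilde K_{ij}^{\otimes2}$, which is $O(\rho)$. Their entries are of the form $z^{\mathsf T}Bz$, or conjugates of such, with $\|B\|_2\le\|\tilde K\|\|\tilde K\|_2\le C\beta$. By Fact \ref{f.mom}, they are within $O(\beta)$ of their means in $L^2$. Hence
\[
\E\bigl\|\one_GQ(U)-Q(\tilde K)^2\bigr\|\le C(\rho\beta+\beta^2+\rho^{5/2})\le C\rho\beta\,.
\]
Finally, $Q(\tilde K)^2=Q^2+O(\rho^{5/2})$, and \eqref{eq:Q} follows.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{t.main}]
\emph{Step 1: linearization.} For Hermitian $A\in\bbm_m\otimes\bbm_N$ and $a\in\bbm_m$, and for $0\le n\le M$, put
\[
H_n:=A+\frac1Na\otimes\sum_{n<k\le M}z_kz_k^*,\qquad\cH_n:=H_n+a\pi_{n/N}\,.
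\]
Let $\D$ be the supremum of $|\E\N(H_0)-\N(\cH_M)|$ over all such $A$ and $a$, where $M$ may also be replaced by any smaller number. Clearly, $\D\le mN$.

By conditioning, we may assume that ${\bf Y}$ is deterministic. Take $\hat p$ from Fact \ref{f.lin}, let $m$ be its size, and subtract $t\in\bbr$ from its upper left entry. Its values at $(W,{\bf Y})$ and $(w,{\bf Y})$ are $H_0$ and $\cH_M$, for suitable $A$ and $a$. Each is congruent to the corresponding value of $(p-t)\oplus P$. When the variables are scaled to zero, $P$ stays invertible, so $\N(P)$ does not change. Thus $\N(P)$ is the same in both cases, and Fact \ref{f.inertia} gives
\begin{equation}\label{eq:errD}
N\,\err(p,{\bf Y})\le\D\,.
\end{equation}
We shall show that $\D\le CL$ for a large constant $L$. This is trivial if $L>N$, so assume that $L\le N$. The argument below applies equally to any smaller value of $M$.

\emph{Step 2: normalization and stopping.} Replace $(A,a)$ by $(A-t',a-t)$ with $t,t'>0$. By monotonicity and right continuity, $\N(H_0)$ and $\N(\cH_M)$ are recovered as $t,t'\to0$. For almost every $t$, $a-t$ is invertible. Given $t$, Fubini's theorem shows that $\tau\log|\cH_M|>-\infty$ for almost every $t'$. So both properties may be assumed. By Lemma \ref{l.scale}(b) and Fact \ref{f.inertia}, after replacing $(A,a)$ by $(J^*AJ,J^*aJ)$ we may also assume that $\|g_M-\gamma_0\|\le1/8$, where
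\[
g_n:=g_{\cH_n}(i\eps),\qquad u_n:=u_{\cH_n}(i\eps),\qquad\gamma_0:=\Re g_M+i\,.
\]
Note that $\gamma_0$ is deterministic.

Reveal the rows in the order $z_M,\ldots,z_1$. Let $n_*$ be the largest $n\ge1$ for which $(H_n,n)$ is not good, and $n_*=0$ if there is none. The indicator $I_n:=\one(n_*<n)$ depends only on the $z_k$ with $k>n$. Given these, if $I_n=1$, the preceding subsection applies with $H=H_n$ and $z=z_n$.

By Lemma \ref{l.det}(a), $\|g_{n_*}-\gamma_0\|\le1/2$. Hence, by Lemma \ref{l.scale}(a),
\[
\N(\cH_{n_*})-\N(\cH_M)=-\pi^{-1}\Im(u_{n_*}-u_M)+O(L)\,.
\]
Given $n_*$ and the rows revealed until then, the expectation of $\N(H_0)-\N(\cH_{n_*})$ is at most $\D\one(n_*>0)$ in modulus, by the definition of $\D$. If $n_*>0$, then $\|g_{n_*}-g_M\|>1/8$. Therefore,
\begin{equation}\label{eq:key}
|\E\N(H_0)-\N(\cH_M)|\le CL+|\E\Im(u_{n_*}-u_M)|+8\D\,\E\|g_{n_*}-g_M\|\,.
\end{equation}
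So far, only the independence of the rows has been used.

\emph{Step 3: summing $D$.} Let $D_n$ and $Q_n$ be the quantities $D$ and $Q$ of the pair $(H_n,n)$, and $e_n:=\E[I_nD_n]$. Put $\lambda_0=1/M$ and
\[
\varpi_n:=\max_{0\le\alpha\le m}\min\bigl(n\lambda_\alpha,(n\lambda_\alpha)^{-1}\bigr)^{1/4}\le1\,.
\]
Then $n\beta_n\le\sqrt{n\sigma_n}\le\varpi_n$ and $\varpi_j\le\varpi_n\max(j/n,n/j)^{1/4}$. Moreover,
\begin{equation}\label{eq:varpi}
\sum_{n\ge1}\frac{\varpi_n^t}n\le C(m,t)\quad\text{for every }t>0\,,
\end{equation}
as is seen by splitting the sum for each $\alpha$ at $1/\lambda_\alpha$.

We have $e_M\le C/M$. Since $I_{n-1}\le I_n$, $\rho_n\le1/n$ and $L$ is large, \eqref{eq:D} gives
\[
e_{n-1}\le\Bigl(1+\frac1{2n}\Bigr)e_n+\frac{C\varpi_n}{n^2},\qquad2\le n\le M\,.
\]
As $\prod_{n<l\le j}(1+\frac1{2l})\le\sqrt{j/n}$, iteration yields
\begin{equation}\label{eq:en}
\beta_n+e_n\le\frac{\varpi_n}n+\frac C{\sqrt{Mn}}+C\sum_{j>n}\frac{\varpi_j}{j^2}\sqrt{\frac jn}\le\frac{C\varpi_n}n\,.
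\end{equation}
In particular, $\sum_n(\beta_n+e_n)\le C$. Split $g_{n_*}-g_M=\sum_nI_n(g_{n-1}-g_n)$ into a martingale and its compensator. By \eqref{eq:step.g},
\begin{equation}\label{eq:gfinal}
\E\|g_{n_*}-g_M\|\le C/L\,.
\end{equation}

\emph{Step 4: summing $Q$.} We claim that
\begin{equation}\label{eq:Qsum}
\E\sum_{n=1}^MI_n|\Im\Tr(\flip Q_n)|\le C\,.
\end{equation}
By \eqref{eq:K}, $I_n\|Q_n\|\le C_0/n$ for a constant $C_0\ge1$. Put $n_0=M$, and
\[
n_{l+1}=n_l-\lfloor n_l/(2C_0)\rfloor\quad\text{as long as }n_l\ge2C_0\,.
\]
Then $1/2\le n_{l+1}/n_l\le1-1/(4C_0)$. The blocks $(n_{l+1},n_l]$ cover all $2C_0\le n\le M$, and the remaining indices contribute $O(1)$ to \eqref{eq:Qsum}.

Fix $l$, and suppose that $I_{n_l}=1$. For $n_{l+1}\le n\le n_l$, define
\[
\hat Q_n:=\bigl(1-(n_l-n)Q_{n_l}\bigr)^{-1}Q_{n_l},\qquad f_{l,n}:=I_n\|Q_n-\hat Q_n\|\,.
\]
Set $f_{l,n}=0$ if $I_{n_l}=0$. We have $\|\hat Q_n\|\le2C_0/n_l$ and $\hat Q_{n-1}=\hat Q_n+\hat Q_n^2+O(\rho_{n_l}^3)$. Subtract this from \eqref{eq:Q} and sum. Estimating the martingale part in $L^2$, and using \eqref{eq:en}, we get
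\[
\E f_{l,n}\le\frac C{n_l}\sum_{n<j\le n_l}\E f_{l,j}+\frac{C\sqrt{\varpi_{n_l}}}{n_l}\,.
\]
By Gronwall's inequality,
\begin{equation}\label{eq:f}
\E f_{l,n}\le C\sqrt{\varpi_{n_l}}/n_l\,.
\end{equation}

For an $m^2\times m^2$ matrix $B$, let $\Psi(B)\in[0,m^2]$ be the sum, over its eigenvalues $x$, of the Lipschitz function $|x|/(|x|+|1-x|)$. The non-zero eigenvalues of $\hat Q_n$ are of the form $1/(v+n)$, with $v\in\bbc$ constant through the block. Such an eigenvalue contributes $n/(n+|v|)$ to $\Psi(n\hat Q_n)$. The bound on $\|\hat Q_n\|$ gives $|v+n|\ge n/C$, and hence $|v+n|\ge(n+|v|)/C$. So
\[
\Bigl|\Im\frac1{v+n}\Bigr|\le\frac{C_1|v|}{(n+|v|)^2}\le C_1\Bigl(\frac n{n+|v|}-\frac{n-1}{n-1+|v|}\Bigr)
\]
for a constant $C_1$ and $n_{l+1}<n\le n_l$. The flip commutes with $\hat Q_n$ and has eigenvalues $\pm1$. Therefore,
\[
|\Im\Tr(\flip\hat Q_n)|\le C_1\bigl[\Psi(n\hat Q_n)-\Psi((n-1)\hat Q_{n-1})\bigr]\,.
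\]
Call the block \emph{complete} if $I_{n_{l+1}}=1$. For a complete block, summation and Fact \ref{f.eig} give
\begin{align*}
\sum_{n_{l+1}<n\le n_l}|\Im\Tr(\flip Q_n)|\le{}&C_1\bigl[\Psi(n_lQ_{n_l})-\Psi(n_{l+1}Q_{n_{l+1}})\bigr]\\
&+C(n_lf_{l,n_{l+1}})^{1/m^2}+C\sum_{n_{l+1}<n\le n_l}f_{l,n}\,.
\end{align*}
The complete blocks are consecutive, so the first terms telescope to at most $C_1m^2$. By \eqref{eq:f} and Jensen's inequality, the other terms have total expectation at most $C\sum_l\varpi_{n_l}^{1/(2m^2)}$, which is bounded by \eqref{eq:varpi}. The first incomplete block contributes $O(1)$ to \eqref{eq:Qsum}, and the later ones contribute nothing. This proves the claim.

\emph{Step 5: conclusion.} By \eqref{eq:step.u}, \eqref{eq:en} and \eqref{eq:Qsum}, $|\E\Im(u_{n_*}-u_M)|\le C$. Insert this and \eqref{eq:gfinal} in \eqref{eq:key}, and take the supremum, to get
\[
\D\le CL+C\D/L\,.
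\]
The constant $C$ does not depend on $L$, and $\D$ is finite. Choosing $L$ to be a large constant bounds $\D$, and \eqref{eq:errD} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
In (a), the compression of $w$ by a free projection of trace $1/N$ has free cumulants $M^{1-j}$, $j\ge1$, by Theorem 14.10 of \cite{nica:speicher:2006}. Its distribution is thus $\nu_{1/M}$, and $N\,\err(p,Y)$ is the Kolmogorov distance between the law of $W(1,1)$ and $\nu_{1/M}$. Under the map $x\mapsto\sqrt M(x-1)$, the former tends to a possibly degenerate normal law, and the latter to the semicircle law. These differ, which proves (a).

For (b), we make quantitative a concavity argument of \cite{yaskov:2016}. Let $d_N$ be the distance in question, $s=M/N$ and $g=\varphi((1+\pi_s)^{-1})$. The Mar\v{c}enko-Pastur equation reads $1-g=sg/(1+g)$. Put
\[
R=(1+sW-z_1z_1^*/N)^{-1},\qquad q=z_1^*Rz_1/N\,.
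\]
The Sherman-Morrison formula and the exchangeability of the rows give
\begin{gather*}
s\,\E\frac q{1+q}=1-\frac1N\E\Tr(1+sW)^{-1}=1-g+O(d_N)\,,\\
\E q=\frac1N\E\Tr R=g+O(d_N+1/N)\,.
\end{gather*}
Since
\[
\frac{(q-g)^2}{(1+q)(1+g)^2}=\frac g{1+g}-\frac q{1+q}+\frac{q-g}{(1+g)^2}\,,
\]
it suffices to show that $N\,\E[(q-g)^2/(1+q)]\to\infty$.

Fix a large $t$, and let $J=\{i:|z_1(i)|\le t\}$. Let $\G$ be generated by $R$, $J$ and the coordinates $z_1(i)$, $i\notin J$. Given $\G$, the other coordinates are i.i.d. For $i\in J$, $\E[Nq\,|\,\G,z_1(i)]$ is $R_{ii}|z_1(i)|^2$ plus a real-affine function of $z_1(i)$. After centring, these projections are orthogonal. Hence
\[
\Var(q\,|\,\G)\ge\frac{v_t}{N^2}\sum_{i\in J}R_{ii}^2,\qquad v_t:=\inf_f\E\bigl[(|Z|^2-f(Z))^2\,\big|\,|Z|\le t\bigr]\,,
\]
the infimum being over real-affine $f:\bbc\to\bbr$.

We check that $v_t\to\infty$. The variables $f(Z)$ form a finite dimensional subspace of $L^2$. On it, $\|f(Z)\one(|Z|\le t_0)\|_{L^2}$ is a norm for some $t_0$. If $v_t$ stayed bounded along a sequence, the minimizers would be bounded in this norm, and hence in $L^2$. Then $\E[|Z|^4\one(|Z|\le t)]$ would stay bounded, a contradiction.

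As $R_{ii}\ge1/(R^{-1})_{ii}$, we have $\sum_{i\in J}R_{ii}\ge|J|^2/\Tr R^{-1}$. By the law of large numbers, there is $c>0$, depending only on $\lambda$, such that the $\G$-measurable event
\[
\sum_{i\in J}R_{ii}^2\ge cN,\qquad\sum_{i\notin J}|z_1(i)|^2\le N
\]
has probability tending to one. On it, $q\le\|z_1\|^2/N\le1+t^2$, and $P(q>3\,|\,\G)$ is exponentially small in $N$ by Hoeffding's inequality. Therefore,
\[
\liminf_{N\to\infty}N\,\E\frac{(q-g)^2}{1+q}\ge\frac{cv_t}4\,.
\]
Letting $t\to\infty$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Steps 1 and 2 of the proof of Theorem \ref{t.main} apply. This time, take
\[
L=L_1\bigl(N\sqrt\theta+\log(1+M)\bigr)
\]
with $L_1$ a large constant, and assume as before that $L\le N$. Consider the step from $n$ to $n-1$, conditionally on the earlier rows, with $I_n=1$. By \eqref{eq:K}, $\|\tilde K_\omega\|\le C/L$. Hence \eqref{eq:xi} gives
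\[
\E\chi\le C(N\theta_n/L+1/n)\,.
\]
By Lemma \ref{l.det}(c), Fact \ref{f.harm} and \eqref{eq:grad}, $|\Im\Theta^1(i\eps)|+L\|\Delta\|\le C\chi$. Summing over $n$,
\[
\E|\Im(u_{n_*}-u_M)|+L\,\E\|g_{n_*}-g_M\|\le C\Bigl(\frac{N^2\theta}L+\log(1+M)\Bigr)\le\frac{CL}{L_1}\,.
\]
For large $L_1$, \eqref{eq:key} gives $\D\le CL+\D/2$, and \eqref{t3.claim} follows from \eqref{eq:errD}.

For the last claim, let $\Lambda(\mu_1,\mu_2)$ be the distribution of $p(a_1,a_2)$, where $a_1,a_2$ are free self-adjoint affiliated operators with distributions $\mu_1,\mu_2$; see \cite{bercovici:voiculescu:1993}. Then $\cL(p(w,Y))=\Lambda(\nu_{N/M},\esd(Y))$. In view of \eqref{t3.claim}, it is enough that $\Lambda$ be weakly continuous. For measures on a fixed compact interval, this follows from the convergence of moments. The general case is a truncation as in \cite{cch:2018}. Replace $a_j$ by $\max(-t,\min(a_j,t))$. This changes $p(a_1,a_2)$ by an operator whose support has trace at most $C(\mu_1+\mu_2)([-t,t]^c)$. By Fact \ref{f.inertia}, $\Lambda$ changes by at most the same amount in the distance $d$. The bound tends to zero as $t\to\infty$, uniformly over tight families, and the continuity follows.
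\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(2013)]{anderson:2013}
G.~W. Anderson. Convergence of the largest singular value of a polynomial in independent Wigner matrices. \emph{Ann. Probab.}, 41:2103--2181, 2013.

\bibitem[Bai(1993)]{bai:1993}
Z.~D. Bai. Convergence rate of expected spectral distributions of large random matrices. Part II. Sample covariance matrices. \emph{Ann. Probab.}, 21:649--672, 1993.

\bibitem[Bai and Zhou(2008)]{bai:zhou:2008}
Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 18:425--442, 2008.

\bibitem[Bandeira et~al.(2023)]{bbvh:2023}
A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234:419--487, 2023.

\bibitem[Banna and Mai(2020)]{banna:mai:2020}
M.~Banna and T.~Mai. H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information. \emph{J. Funct. Anal.}, 279, 2020. arXiv:1809.11153.

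\bibitem[Bao et~al.(2017)]{bes:2017}
Z.~Bao, L.~Erd\H{o}s and K.~Schnelli. Convergence rate for spectral distribution of addition of random matrices. \emph{Adv. Math.}, 319:251--291, 2017.

\bibitem[Belinschi et~al.(2017)]{bms:2017}
S.~T. Belinschi, T.~Mai and R.~Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.}, 732:21--53, 2017.

\bibitem[Bercovici and Voiculescu(1993)]{bercovici:voiculescu:1993}
H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.}, 42:733--773, 1993.

\bibitem[Bhatia(1997)]{bhatia:1997}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Chakrabarty et~al.(2018)]{cch:2018}
A.~Chakrabarty, S.~Chakraborty and R.~S. Hazra. A note on the folklore of free independence. arXiv:1802.00952, 2018.

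\bibitem[Chatterjee(2006)]{chatterjee:2006}
S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34:2061--2076, 2006.

\bibitem[Chouard(2022)]{chouard:2022}
C.~Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044, 2022.

\bibitem[Collins et~al.(2022)]{cgp:2022}
B.~Collins, A.~Guionnet and F.~Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices. \emph{Camb. J. Math.}, 10:195--260, 2022.

\bibitem[Erd\H{o}s et~al.(2020)]{ekn:2020}
L.~Erd\H{o}s, T.~Kr\"uger and Y.~Nemish. Local laws for polynomials of Wigner matrices. \emph{J. Funct. Anal.}, 278, 2020. arXiv:1804.11340.

\bibitem[Fuglede and Kadison(1952)]{fuglede:kadison:1952}
B.~Fuglede and R.~V. Kadison. Determinant theory in finite factors. \emph{Ann. of Math.}, 55:520--530, 1952.

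\bibitem[G\"otze et~al.(2018)]{gntt:2018}
F.~G\"otze, A.~Naumov, A.~Tikhomirov and D.~Timushev. On the local semicircular law for Wigner ensembles. \emph{Bernoulli}, 24:2358--2400, 2018.

\bibitem[G\"otze and Tikhomirov(2005)]{gt:2005}
F.~G\"otze and A.~Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. \emph{Cent. Eur. J. Math.}, 3:666--704, 2005.

\bibitem[G\"otze and Tikhomirov(2014)]{gt:2014}
F.~G\"otze and A.~Tikhomirov. Rate of convergence of the expected spectral distribution function to the Marchenko--Pastur law. arXiv:1412.6284, 2014.

\bibitem[Gurvits(2004)]{gurvits:2004}
L.~Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.}, 69:448--484, 2004.

\bibitem[Helton et~al.(2007)]{hrs:2007}
J.~W. Helton, R.~Rashidi Far and R.~Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, 2007.

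\bibitem[Ma and Misiakiewicz(2026)]{ma:misiakiewicz:2026}
R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

\bibitem[Mingo and Speicher(2017)]{mingo:speicher:2017}
J.~A. Mingo and R.~Speicher. \emph{Free Probability and Random Matrices}. Springer, 2017.

\bibitem[Nica and Speicher(2006)]{nica:speicher:2006}
A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem[Pleijel(1963)]{pleijel:1963}
\AA.~Pleijel. On a theorem by P.~Malliavin. \emph{Israel J. Math.}, 1:166--168, 1963.

\bibitem[Voiculescu(1991)]{voiculescu:1991}
D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 104:201--220, 1991.

\bibitem[Voiculescu(1995)]{voiculescu:1995}
D.~Voiculescu. Operations on certain non-commutative operator-valued random variables. \emph{Ast\'erisque}, 232:243--275, 1995.

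\bibitem[von Soosten and Warzel(2019)]{vonsoosten:warzel:2019}
P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem[Walter(1985)]{walter:1985}
W.~Walter. An elementary proof of the Cauchy-Kowalevsky theorem. \emph{Amer. Math. Monthly}, 92:115--126, 1985.

\bibitem[Wang et~al.(2026)]{wlz:2026}
R.~Wang, L.~C. Lau and H.~Zhou. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111, 2026.

\bibitem[Yaskov(2016)]{yaskov:2016}
P.~Yaskov. Necessary and sufficient conditions for the Marchenko-Pastur theorem. \emph{Electron. Commun. Probab.}, 21, 2016. arXiv:1511.02711.

\end{thebibliography}

\end{document}
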